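# Ball Convergence of Plug-and-Play ADMM: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrestha and Fu (2026) showed that plug-and-play ADMM (ADMM-PnP) with a strongly convex loss and a constant step size ends up in a ball of explicit radius, provided that the denoiser's residual is contractive up to an additive error. Their proof has two costs: i) it needs a calculus of weakly averaged operators, and ii) it measures distances to a fixed point, which need not exist. We prove the theorem, with the same step-size range and the same radius, by comparing the iterates with each other. The only tools are strong convexity, the Cauchy–Schwarz inequality and one completed square. Because the denoiser is used only along the trajectory, the proof also applies to random, time-varying denoisers. We use this to derive the ball-convergence guarantee for the score-based AC-DC denoiser, with corrections that we show to be necessary.

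## 1 Introduction

ADMM-PnP solves an inverse problem by alternating between a data-fitting step and a denoiser. Ryu et al. (2019) proved that it converges when the loss is strongly convex, the denoiser's residual is a contraction, and the step size is suitable. Score-based denoisers inject noise, so their residuals can be contractive only up to an error. Theorem 1 of Shrestha and Fu (2026) covers such errors, with convergence to a ball in place of convergence to a point. This is the main theorem considered here. Their Theorem 2 applies it to their AC-DC denoiser.

**Challenges.** The existing proof follows Ryu et al. (2019). It rewrites ADMM as Douglas–Rachford splitting, proves four equivalent descriptions of weakly averaged maps, and derives a composition rule for them. It then converts the residual bound into weak averagedness, imports a result of Giselsson (2017) on reflected proximal maps, and converts back by Young's inequality. The last step iterates the resulting estimate against a fixed point. The hypotheses do not provide one (Example 1).

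**Contributions.** We remove both the operator calculus and the fixed point.

▶ *A Direct Proof:* We prove the ball-convergence theorem at full strength, with no auxiliary lemma and no imported operator theory. The contraction estimate is one four-line calculation.

▶ *Application to AC-DC:* We treat the three stages of AC-DC together, as a Lipschitz map plus centered sub-Gaussian noise. This gives a corrected form of Theorem 2 of Shrestha and Fu, with almost sure ball convergence and without their coercivity assumption.

**Notation.** See Appendix A.1.

## 2 Background

**ADMM-PnP.** Let $\ell:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and $\mu$-strongly convex, and let $\rho>0$. From arbitrary $z^0,u^0$, the algorithm computes

$$
x^{k+1}=\operatorname{Prox}_{\ell/\rho}(z^k-u^k),\qquad
z^{k+1}=D_{k+1}(x^{k+1}+u^k),\qquad
u^{k+1}=u^k+x^{k+1}-z^{k+1}.
\tag{1}
$$

Here $D_k$ is the denoiser, and $R_k=D_k-I$ is its residual.

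**The AC-DC Denoiser.** Let $p_t=p_{\rm data}*\mathcal N(0,tI)$. For independent $X\sim p_{\rm data}$ and $n\sim\mathcal N(0,I)$, Tweedie's formula reads

$$
T_t(a):=\mathbb E[X\mid X+\sqrt t\,n=a]=a+t\nabla\log p_t(a).
$$

Given an input $x$ and noise levels $\sigma_k,\tau_k>0$, AC-DC uses fresh randomness to perform three stages:

1. *Auto-correction (AC):* set $A=x+\sigma_k n$.
2. *Directional correction (DC):* draw $Y$ with density proportional to $p_{\sigma_k^2}(y)\exp(-\|y-A\|^2/(2\tau_k^2))$.
3. *Denoising:* return $D_k(x)=T_{\sigma_k^2}(Y)$.

As in the analysis of Shrestha and Fu, the score is exact and the Langevin chain of the DC stage has reached its stationary law. Our $\tau_k$ is their $\sigma_{s^{(k)}}$.

## 3 Proposed Approach

**Preliminaries.** Put $w^k=z^k+u^k$. Then (1) gives

$$
x^{k+1}=\operatorname{Prox}_{\ell/\rho}(w^k-2u^k),\qquad
w^{k+1}=x^{k+1}+u^k,\qquad
u^{k+1}=-R_{k+1}(w^{k+1}).
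\tag{2}
$$

Thus $w^k$ is the denoiser's input, and the dual variable is the negative of its residual. A hypothesis on the residual is already an inequality between ADMM iterates.

**Comparing Two Times.** We show that strong convexity alone implies

$$
\|w^{j+1}-w^{k+1}\|^2\le(s+\epsilon)\Big(s\|w^j-w^k\|^2+\frac1\epsilon\|u^j-u^k\|^2\Big),
\qquad s=\frac{\rho}{\rho+\mu+2\mu\epsilon}.
$$

The residual bound, with its additive error, is then substituted into the last term. This controls the diameter of the tail of the sequence, and any sufficiently late iterate can serve as the center of the ball.

## 4 Convergence Analysis

### 4.1 Convergence Under Weakly Non-Expansive Residuals

**Definition 1 (Convergence to an $r$-ball).** ADMM-PnP converges to an $r$-ball if there are $x^*,u^*$ and $K$ such that $\|x^k-x^*\|\le r$ and $\|u^k-u^*\|\le r$ for all $k\ge K$.

**Assumption 1.** The denoiser is a fixed map. For some $0<\epsilon<1$ and $\delta>0$, its residual satisfies

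$$
\|R(w)-R(w')\|^2\le\epsilon^2\|w-w'\|^2+\delta^2\qquad\text{for all }w,w'\in\mathbb R^d.
$$

**Theorem 1 (Shrestha and Fu, 2026, Theorem 1).** *Suppose that Assumption 1 holds, that $\ell$ is $\mu$-strongly convex, and that*

$$
\frac{\epsilon}{\mu(1+\epsilon-2\epsilon^2)}<\frac1\rho.
\tag{3}
$$

*Then ADMM-PnP converges to an $r$-ball, where*

$$
r=\Big(1+\frac{\rho}{\rho+\mu}\Big)\frac{\bar\delta}{\sqrt{1-\bar\epsilon^2}},\qquad
\bar\epsilon=\frac{\rho+\rho\epsilon+\mu\epsilon+2\mu\epsilon^2}{\rho+\mu+2\mu\epsilon},\qquad
\bar\delta^2=\frac{\delta^2\bar\epsilon}{\epsilon}.
$$

The proof is in Appendix B. Excluding the endpoints of $\epsilon$ loses nothing: (3) cannot hold at $\epsilon=1$, and $r$ is infinite at $\epsilon=0$. If the residual is $\epsilon$-Lipschitz, letting $\delta\downarrow0$ shows that the iterates are Cauchy. This recovers Corollary 3 of Ryu et al. (2019).

**Remark 1.** The proof uses Assumption 1 only through its consequence

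$$
\|u^j-u^k\|^2\le\epsilon^2\|w^j-w^k\|^2+\delta^2\qquad\text{for all sufficiently large }j,k.
\tag{4}
$$

Theorem 1 therefore holds for every trajectory satisfying (4), even if the denoisers are random or vary with $k$. It would not suffice for each $R_k$ to satisfy the residual bound separately. For example, the constant maps $R_k\equiv k$ on $\mathbb R$ give $u^k=-k$.

### 4.2 Convergence with AC-DC

**Assumption 2 (Smoothness).** The density $p_{\rm data}$ is positive on $\mathbb R^d$, and $\nabla\log p_{\rm data}$ is $M$-Lipschitz.

For $\nu_k>0$, put $t_k=\sigma_k^2+\tau_k^2$, $\chi_k=d+2\sqrt{d\nu_k}+2\nu_k$, and

$$
\epsilon_k^2=3M^2\sigma_k^4+\frac{6M^2\tau_k^4}{(1-M\tau_k^2)^2},\qquad
\delta_k^2=6\sigma_k^2\chi_k+\frac{96\,d\,\tau_k^2}{1-M\tau_k^2}\log\frac{2}{e^{-\nu_k}}.
$$

These are the constants of Shrestha and Fu, except that their logarithm is printed as $\log(2/\nu_k)$. That expression can make $\delta_k^2$ negative, so we put the failure probability $e^{-\nu_k}$ in the denominator.

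**Theorem 2.** *Suppose that Assumption 2 holds. Let $D_k$ be the AC-DC denoiser, with $Mt_k<1$.*

*(a) (**Residual bound**) Fix $x,y\in\mathbb R^d$. With probability at least $1-e^{-\nu_k}$, independent calls at $x$ and $y$ satisfy*

$$
\|R_k(x)-R_k(y)\|\le\frac{Mt_k\|x-y\|+\sqrt{2t_k\chi_k}}{1-Mt_k}.
\tag{5}
$$

*If $Mt_k\le1/12$, this implies*

$$
\|R_k(x)-R_k(y)\|^2\le\epsilon_k^2\|x-y\|^2+\delta_k^2.
\tag{6}
$$

*(b) (**Convergence**) Let $\ell$ be $\mu$-strongly convex, let $\nu_k=c+2\log k$ for a constant $c>0$, and suppose that $\limsup_k\delta_k<\infty$. Then $\epsilon_k\to0$. For every $\epsilon\in(0,1)$ satisfying (3) and every positive $\delta\ge\limsup_k\delta_k$, ADMM-PnP almost surely converges to an $r$-ball, with $r$ as in Theorem 1.*

The proof is in Appendix C. Besides the logarithm, the printed statement needs two corrections. It asserts (6) whenever $Mt_k<1$, which fails by Example 2. It also asserts ball convergence with no decay condition on $\tau_k$, which fails by Example 3. For this reason, finiteness of $\limsup_k\delta_k$ is a hypothesis in (b).

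## 5 Related Works

The statement of Theorem 1 and the AC-DC denoiser are due to Shrestha and Fu (2026). The factor $\bar\epsilon$ and condition (3) are due to Ryu et al. (2019). We know of no earlier proof of these constants that avoids averaged operators. The variable $w^k$ is the usual Douglas–Rachford variable. Cui et al. (2026) also use it, to prove contraction for quadratic losses under a different condition. Hurault (2026) proves stationarity for annealed gradient and proximal-gradient PnP methods.

Proving a rate by adding weighted quadratic inequalities is the principle behind the analyses of Nishihara et al. (2015) and Ryu et al. (2020). Our calculation is of this kind, and we found its weights by tracing the constants through the averaged-operator proof. Bounding the diameter of the tail is a familiar way to prove Banach's fixed-point theorem. Phu (2003) studies approximate fixed points of contractions with an additive error.

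Lemma 1, which is used only for AC-DC, is known. We include the standard covariance proof, as in Yang and Wibisono (2022, Lemma 14).

## 6 Conclusion

Ball convergence of ADMM-PnP follows from one inequality between two times of the same trajectory. The argument keeps the original constants, needs no fixed point, and extends to the AC-DC denoiser.

**Limitations.** We do not claim that (3) or $r$ is optimal. Theorem 2 concerns exact scores, exact DC sampling and a prior of full support. We do not treat the separate adaptive-step-size theorem of Shrestha and Fu, or their finite-step and ODE variants.

## A Preliminaries

### A.1 Notation

Norms are Euclidean, and $\operatorname{Prox}_f(w)=\arg\min_x\{f(x)+\frac12\|x-w\|^2\}$. We write $\limsup_{j,k}$ for $\lim_{K\to\infty}\sup_{j,k\ge K}$. A centered random vector $\xi$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle h,\xi\rangle}\le e^{\kappa\|h\|^2/2}$ for all $h$. Expanding at $h=0$ shows that such a vector has $\operatorname{Cov}(\xi)\preceq\kappa I$.

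### A.2 Supporting Facts

These two general concentration bounds are used only for AC-DC.

**Fact 1** (Bobkov and Ledoux, 2000; Ledoux, 2001, Section 5.1). If $Z$ has density proportional to $e^{-U}$ with $U$ $\alpha$-strongly convex, and $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, then $F(Z)-\mathbb EF(Z)$ is $(L^2/\alpha)$-sub-Gaussian.

**Fact 2** (Hsu et al., 2012). If $\xi\in\mathbb R^d$ is $\kappa$-sub-Gaussian and $\nu>0$, then $\|\xi\|^2\le\kappa(d+2\sqrt{d\nu}+2\nu)$ with probability at least $1-e^{-\nu}$.

## B Proof of Theorem 1

Put

$$
m=\frac\mu\rho,\qquad q=\frac1{1+m},\qquad s=\frac1{1+m+2m\epsilon}.
$$

Then $\bar\epsilon=s+\epsilon$, and (3) says exactly that $\bar\epsilon<1$. Write $r_0=\bar\delta/\sqrt{1-\bar\epsilon^2}$, so that $r=(1+q)r_0$. By (2), Assumption 1 gives (4). For $j,k$ large enough for (4), set

$$
a=w^j-w^k,\qquad b=u^j-u^k,\qquad v=x^{j+1}-x^{k+1}.
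$$

**One iteration.** By (2), $\rho(w^k-2u^k-x^{k+1})$ is a subgradient of $\ell$ at $x^{k+1}$, and likewise for $j$. Strong convexity gives

$$
(1+m)\|v\|^2\le\langle v,a-2b\rangle.
\tag{7}
$$

In terms of $y=v/(1+2\epsilon)$, this reads $2\langle y,b\rangle\le\langle y,a\rangle-(1/s+2\epsilon)\|y\|^2$. Also $w^{j+1}-w^{k+1}=v+b=y+(2\epsilon y+b)$. Applying Cauchy–Schwarz, then (7), then $\|y-sa\|^2\ge0$, we get

$$
\begin{aligned}
\frac{\|w^{j+1}-w^{k+1}\|^2}{s+\epsilon}
&\le\frac{\|y\|^2}{s}+\frac{\|2\epsilon y+b\|^2}{\epsilon}\\
&=\Big(\frac1s+4\epsilon\Big)\|y\|^2+4\langle y,b\rangle+\frac{\|b\|^2}{\epsilon}\\
&\le2\langle y,a\rangle-\frac{\|y\|^2}{s}+\frac{\|b\|^2}{\epsilon}\\
&\le s\|a\|^2+\frac{\|b\|^2}{\epsilon}.
\end{aligned}
$$

Substituting (4) yields

$$
\|w^{j+1}-w^{k+1}\|^2\le\bar\epsilon^2\|w^j-w^k\|^2+\bar\delta^2.
\tag{8}
$$

**The tail.** For a fixed large $k$, (8) gives

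$$
\|w^{j+1}-w^k\|\le\bar\epsilon\|w^j-w^k\|+\bar\delta+\|w^{k+1}-w^k\|,
$$

so $(w^j)$ is bounded. Taking $\limsup_{j,k}$ in (8) now gives $\limsup_{j,k}\|a\|\le r_0$. By (4),

$$
B^2:=\limsup_{j,k}\|b\|^2\le\epsilon^2r_0^2+\delta^2=\Big(\frac{\epsilon}{\bar\epsilon}-\epsilon s\Big)r_0^2<\frac{\epsilon}{\bar\epsilon}\,r_0^2.
$$

In particular, $B<r$.

**The radius.** We have $q^2\le s$, because this is equivalent to $2\epsilon\le1+m$. The latter is clear for $\epsilon\le1/2$, and for $\epsilon>1/2$ condition (3) gives $m>\epsilon$. Since $4s\epsilon\le\bar\epsilon^2<\bar\epsilon$, it follows that $2qB<r_0$. By (7), $\|v\|\le q\|a-2b\|$, so

$$
\limsup_{j,k}\|v\|\le qr_0+2qB<r.
$$

Hence, for large $K$, both $\{x^k\}_{k\ge K}$ and $\{u^k\}_{k\ge K}$ have diameter less than $r$. Take $x^*=x^K$ and $u^*=u^K$. ∎

## C Proof of Theorem 2

**Lemma 1.** *If $0<Mt<1$, then $T_t$ is $\frac1{1-Mt}$-Lipschitz and $T_t-I$ is $\frac{Mt}{1-Mt}$-Lipschitz. Moreover, $T_t(0)\to0$ as $t\to0$.*

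*Proof.* The point $T_t(a)$ is the mean of a vector $Z$ with density proportional to $e^{-U}$, where $U(z)=-\log p_{\rm data}(z)+\|z-a\|^2/(2t)$. Differentiation under the integral gives $\nabla T_t(a)=\operatorname{Cov}(Z)/t$. The gradient of $U$ is Lipschitz, and almost everywhere

$$
(1/t-M)I\preceq\nabla^2U\preceq(1/t+M)I.
$$

Fact 1 gives $\operatorname{Cov}(Z)\preceq\frac{t}{1-Mt}I$. For a unit vector $e$, integration by parts gives

$$
\mathbb E\big[\langle e,Z-\mathbb EZ\rangle\,\partial_eU(Z)\big]=1,\qquad
\mathbb E\big[(\partial_eU(Z))^2\big]=\mathbb E\big[\partial_e^2U(Z)\big]\le1/t+M.
$$

By Cauchy–Schwarz, $\operatorname{Cov}(Z)\succeq\frac{t}{1+Mt}I$. The symmetric matrix $\nabla T_t(a)$ thus has spectrum in $[\frac1{1+Mt},\frac1{1-Mt}]$, which proves both Lipschitz bounds.

Finally, $p_{\rm data}(z)\le Ce^{M\|z\|^2}$ for some $C$, so dominated convergence gives

$$
T_t(0)=\sqrt t\;\frac{\mathbb E[n\,p_{\rm data}(\sqrt t\,n)]}{\mathbb E[p_{\rm data}(\sqrt t\,n)]}\longrightarrow0.\qquad∎
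$$

**Lemma 2.** *Let $G_k(x)=\mathbb E[(T_{t_k}-I)(x+\sigma_kn)]$. Then $G_k$ is $\frac{Mt_k}{1-Mt_k}$-Lipschitz. For each $x$, the vector $R_k(x)-G_k(x)$ is $\frac{t_k}{(1-Mt_k)^2}$-sub-Gaussian.*

*Proof.* Drop the index $k$. The Lipschitz bound follows from Lemma 1.

Given $A=a$, the DC stage samples from the law of $X+\sigma n_1$ conditioned on $X+\sigma n_1+\tau n_2=a$, where $n_1,n_2$ are independent standard Gaussians. The tower property therefore gives $\mathbb E[T_{\sigma^2}(Y)\mid A]=T_t(A)$. Write

$$
R(x)-G(x)=\big[T_{\sigma^2}(Y)-T_t(A)\big]+\big[T_t(A)-\mathbb ET_t(A)\big].
$$

By Lemma 1 and Tweedie's formula, the negative log-density of $Y$ given $A$ is strongly convex with constant

$$
\frac1{\tau^2}-\frac{M}{1-M\sigma^2}=\frac{1-Mt}{\tau^2(1-M\sigma^2)}.
$$

By Fact 1 and Lemma 1, the first bracket is sub-Gaussian conditionally on $A$, with parameter

$$
\frac{\tau^2}{(1-M\sigma^2)(1-Mt)}\le\frac{\tau^2}{(1-Mt)^2}.
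$$

Likewise, the second bracket is $\sigma^2/(1-Mt)^2$-sub-Gaussian. Conditioning on $A$ in the moment generating function shows that the two parameters add. ∎

### C.1 Main Proof

We have $3\sigma_k^4+6\tau_k^4-2t_k^2=(\sigma_k^2-2\tau_k^2)^2\ge0$ and $\chi_k\le2d+3\nu_k\le3d(\nu_k+\log2)$. Hence

$$
\epsilon_k^2\ge2M^2t_k^2,\qquad\delta_k^2\ge6t_k\chi_k.
\tag{9}
$$

**Part (a).** By Lemma 2, the difference of the two independent noise terms is $2t_k/(1-Mt_k)^2$-sub-Gaussian. Fact 2 and the Lipschitz bound on $G_k$ give (5). If $Mt_k\le1/12$, then $(1-Mt_k)^2\ge5/6$. Squaring (5) and using $(\alpha+\beta)^2\le\frac56(2\alpha^2+3\beta^2)$ together with (9) gives (6).

**Part (b).** Since $\chi_k\to\infty$, (9) forces $t_k\to0$, and so $\epsilon_k\to0$. Write $u^k=-G_k(w^k)-\xi_k$. Apply Lemma 2 and Fact 2 conditionally on the past. Since $\sum_ke^{-\nu_k}<\infty$, the Borel–Cantelli lemma and (9) give

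$$
\limsup_k\|\xi_k\|^2\le\delta^2/6\qquad\text{almost surely}.
$$

Fix such a trajectory. By Lemma 1,

$$
\|G_k(w)\|\le\|T_{t_k}(0)\|+\frac{Mt_k}{1-Mt_k}\big(\|w\|+\sigma_k\sqrt d\big)\le o(1)\,(1+\|w\|).
$$

As in (7), $\operatorname{Prox}_{\ell/\rho}$ is $q$-Lipschitz with $q=\rho/(\rho+\mu)<1$. So (2) gives

$$
\|w^{k+1}\|\le q\|w^k\|+3\|u^k\|+\|\operatorname{Prox}_{\ell/\rho}(0)\|\le(q+o(1))\|w^k\|+O(1).
$$

Thus $(w^k)$ is bounded and $G_k(w^k)\to0$. It follows that $\limsup_{j,k}\|u^j-u^k\|^2\le\frac23\delta^2<\delta^2$. This gives (4), and Theorem 1 applies by Remark 1. ∎

## D Counterexamples

These examples explain the differences from Shrestha and Fu (2026) and are not used in the proofs. In all three, $d=1$.

**Example 1 (No fixed point).** Take $\ell(x)=x^2/2$, $\rho=2$ and $\epsilon=1/4$. Let $R(w)=-\delta/2$ for $w\ge0$ and $R(w)=\delta/2$ for $w<0$. Assumption 1 and (3) hold. By (2), $w^{k+1}=\frac23w^k+\frac13R(w^k)$ for $k\ge1$. A fixed point would satisfy $w=R(w)$, which is impossible.

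**Example 2 (Inequality (6) needs small noise).** Let $\log p_{\rm data}$ be even and $C^1$, with second derivative $1$ on $(-L,L)$ and $-1$ outside $[-L,L]$. Then $M=1$, and the Gaussian tails satisfy the coercivity assumption of Shrestha and Fu. As $L\to\infty$, the ratio $p_{\rm data}(z)/p_{\rm data}(0)$ increases to $e^{z^2/2}$. For $t<1$, dominated convergence gives $T_t(a)\to a/(1-t)$. Together with Lemma 1, this yields $G_k(x)\to t_kx/(1-t_k)$.

For $\sigma_k^2=0.9$ and $\tau_k^2=0.05$, the limiting slope is $19$, whereas $\epsilon_k<2$. The noise bound in Lemma 2 depends on neither $x$ nor $L$. Take $\nu_k=2$ and $y=0$, then $x$ large, then $L$ large. With either version of the logarithm, (6) fails with probability at least $1-e^{-2}$. The printed statement allows only $2e^{-2}$.

**Example 3 (The DC noise must decay).** Take $p_{\rm data}=\mathcal N(0,1)$, $\tau_k=\tau$ and $\sigma_k=\tau/k$. For small $\tau>0$, the printed hypotheses of their Theorem 2(b) hold. Given the past, $u^k$ is Gaussian with variance bounded away from zero. For each $N$, the conditional probability that $|u^k|>N$ is therefore bounded below by a positive constant independent of $k$. Hence $(u^k)$ is almost surely unbounded.
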